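# On Invariance without Groups in Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *i-theory*, an image in $\mathbb R^d$ is represented by the distributions of its inner products with the frames of stored movies of templates. This representation is invariant when the movies are orbits of a compact group. We ask which movies make it invariant when no group is assumed. For a Zariski dense class of templates, they are exactly the uniform measures on the fibers of a manifold submetry of the sphere. Selectivity is then automatic, but there need not be any underlying linear group. For movies with finitely many frames, however long, invariance on $\binom{d+1}{2}+3$ random templates forces a group. For $d\ge4$, invariance on $\binom d2$ random templates does not.

## 1 Introduction

This paper is about what can be learned from watching objects transform. Anselmi, Rosasco and Poggio [1], following [2], study a representation computed from movies of templates. An image is compared with each frame of a movie, and only the distribution of the inner products is kept. They prove invariance and selectivity when the frames are produced by a compact group of unitary operators. For other transformations, they expect approximate invariance, with templates adapted to a class of objects (see also [11]).

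The algorithm, however, never uses the group. It sees only movies, and it can check on them whether its own output is invariant. Suppose that the check succeeds. Must the movies come from a group? On how many objects must it succeed before invariance is guaranteed on all images?

Our first result answers the first question for any Zariski dense class of objects. Invariance holds precisely when the movies are the fibers of a *manifold submetry*, that is, a partition of the sphere into equidistant submanifolds. Some of these partitions come from no linear group. Our second and main result concerns finite movies of finitely many random objects. Here a group does emerge, once the number of objects passes a threshold $d^2/2+O(d)$. The movies may be arbitrarily long and may be chosen after the objects are drawn.

Several lines of work are related. For a single movie, our condition defines the uniformly distributed measures [5, 8] and, in the finite case, the distance invariant sets [6]. Those supported on a connected curve are known to be homogeneous [10]. The closest work is that of Mendes and Radeschi [13, 14], who, extending [12], identify manifold submetries with certain algebras of polynomials. Our first result rests on theirs, the new step being that invariance produces such an algebra. They also show that a manifold submetry with finite fibers comes from a finite group. That statement needs a partition of the whole sphere, whereas ours needs about $d^2/2$ finite sets and has an independent proof. Finally, Mixon and Vose [15] recover a finite group from a few generic orbits, and [3, 4] prove selectivity for generic templates. In these papers a group is assumed to exist and is fixed before the points are drawn.

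Section 2 formulates invariance for arbitrary movies, and Section 3 characterizes it. Section 4 treats finite movies and Section 5 approximate invariance. Section 6 lists what remains open.

## 2 Movies and Invariant Libraries

The data space is $\mathcal I=\mathbb R^d$, $d\ge2$. Images, templates and frames are normalized to lie on the unit sphere $\mathcal S$. We write $\mathcal P(\mathcal S)$ for the Borel probability measures on $\mathcal S$.

**Definition 1 (Library).** A library is a set $\mathcal L\subset\mathcal S\times\mathcal P(\mathcal S)$. For $(t,\nu)\in\mathcal L$, we call $t$ a template, $\nu$ a movie of $t$, and the points of $\operatorname{supp}\nu$ its frames.

No relation between different movies is assumed, not even measurable dependence on $t$. For $I\in\mathcal S$, let $\mu^\nu(I)$ be the law of $\langle I,s\rangle$ when $s$ has law $\nu$. The representation defined by the library is
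$$\mu(I)=\big(\mu^\nu(I)\big)_{(t,\nu)\in\mathcal L}.$$

**Definition 2 (Invariant Library).** A library is invariant if every frame has the same representation as its template, that is,
$$\mu^\nu(s)=\mu^\nu(t')\qquad\text{for all }(t,\nu),(t',\nu')\in\mathcal L,\quad s\in\operatorname{supp}\nu'. \tag{1}$$

Condition (1) involves only the stored data.

**Example 1 (Compact Groups).** Let $\mathcal G\subset O(d)$ be a compact group, and let the movie of $t$ be the law of $gt$ under the Haar measure. The library is invariant, and $\mu$ is the representation of [1].

**Example 2 (Octonionic Movies).** Identify $\mathbb R^{16}$ with pairs of octonions. Each unit vector lies on exactly one of the 8-dimensional subspaces
$$\ell_m=\{(u,mu):u\in\mathbb O\},\quad m\in\mathbb O,\qquad \ell_\infty=\{0\}\times\mathbb O .$$
Let the movie of $t$ be uniform on the unit sphere of its subspace. For $t\in\ell_m$, the law $\mu^\nu(I)$ depends only on the length of the projection of $I$ on $\ell_m$. If $I=(a,m'a)$ is a unit vector, the square of this length is
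$$\frac{|a+\bar m(m'a)|^2}{1+|m|^2}=\frac{1+2\langle m,m'\rangle+|m|^2|m'|^2}{(1+|m|^2)(1+|m'|^2)},$$
which does not depend on $a$. The cases involving $\ell_\infty$ are immediate. Hence the library is invariant.

Yet only $\pm\mathrm{Id}$, among linear maps, preserve all these movies. A map preserving $\ell_0,\ell_1,\ell_\infty$ has the form $T\oplus T$, and it preserves every $\ell_m$ only if $T(mu)=mT(u)$. With $c=T(1)$, this gives $T(m)=mc$ and $(mu)c=m(uc)$ for all $m,u$, so $c$ is real.

The partition in Example 2 is the octonionic Hopf fibration, whose geometry and symmetries are classical [7].

## 3 From Invariance to Manifold Submetries

### 3.1 Manifold Submetries and Laplacian Algebras

**Definition 3 (Manifold Submetry).** A manifold submetry of $\mathcal S$ is a partition into compact smooth submanifolds, called fibers, such that the distance to any fiber is constant along any other. A fiber may be disconnected, with components of equal dimension. We denote by $L_t$ the fiber through $t$ and by $\lambda_t$ its normalized Riemannian volume.

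A *Laplacian algebra* is a graded algebra of real polynomials on $\mathcal I$ that contains $1$ and $\|\cdot\|^2$ and is stable under the Laplacian $\Delta$. The next statement combines Theorem A of [13] with the maximality theorem of [14].

**Theorem 1 (Mendes–Radeschi).** *The common level sets in $\mathcal S$ of a Laplacian algebra $\mathcal A$ form a manifold submetry. A homogeneous polynomial belongs to $\mathcal A$ if and only if it is constant on each fiber. Every manifold submetry of $\mathcal S$ arises in this way.*

We also need a property of averages over fibers. It is proved in Appendix A with the averaging operator of [12, 13].

**Lemma 1.** *For every manifold submetry, the library $\{(t,\lambda_t):t\in\mathcal S\}$ is invariant, and $t\mapsto\lambda_t$ is weakly continuous.*

### 3.2 A Characterization of Invariant Libraries

Call a subset of $\mathcal S$ *rich* if no nonzero homogeneous polynomial vanishes on it. Any set of positive measure is rich, for instance an arbitrarily small cap.

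**Theorem 2.** *Let $\mathcal L$ be a library whose templates form a rich set. Then $\mathcal L$ is invariant if and only if there is a manifold submetry such that $\nu=\lambda_t$ for all $(t,\nu)\in\mathcal L$. This submetry is unique, and for all $I,I'\in\mathcal S$,*
$$L_I=L_{I'}\iff\mu(I)=\mu(I'). \tag{2}$$

*Proof.* Sufficiency follows from Lemma 1. Assume that $\mathcal L$ is invariant. Let $\mathcal A_k$ be the space of homogeneous polynomials $f$ of degree $k$ such that $f(s)=f(t)$ whenever $(t,\nu)\in\mathcal L$ and $s\in\operatorname{supp}\nu$. Then $\mathcal A=\bigoplus_k\mathcal A_k$ is a graded algebra containing $1$ and $\|\cdot\|^2$. By (1), the moments
$$m_k^\nu(I)=\int\langle I,s\rangle^k\,d\nu(s),\qquad (t,\nu)\in\mathcal L,$$
belong to $\mathcal A_k$.

Identifying homogeneous polynomials of degree $k$ with symmetric tensors gives an inner product with $[f,\langle\cdot,s\rangle^k]=f(s)$. Thus
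$$[f,m_k^\nu]=\int f\,d\nu. \tag{3}$$
If $f\in\mathcal A_k$, the right side equals $f(t)$. An element of $\mathcal A_k$ orthogonal to all the moments therefore vanishes on the templates, and so is zero. Hence the moments span $\mathcal A_k$. Since $\Delta m_k^\nu=k(k-1)m_{k-2}^\nu$ for $k\ge2$, the algebra $\mathcal A$ is Laplacian, and Theorem 1 provides a manifold submetry.

Let $\Pi_k$ be the orthogonal projection on $\mathcal A_k$. By (3), for every homogeneous $f$ of degree $k$,
$$\int f\,d\nu=[\Pi_kf,m_k^\nu]=(\Pi_kf)(t). \tag{4}$$
The library $\{(t,\lambda_t):t\in\mathcal S\}$ is invariant by Lemma 1 and has the same algebra by Theorem 1. So (4) also holds for $\lambda_t$, and $\nu=\lambda_t$ by the density of polynomials.

If a second submetry gives the same movies, (4) and richness show that it has the same projections $\Pi_k$, hence the same fibers. Finally, $\mu(I)=\mu(I')$ if and only if all the moments agree at $I$ and $I'$. The moments span $\mathcal A$, so this is (2). $\square$

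Thus invariance alone implies that the movies are smooth and that their frames are uniformly weighted. It also implies selectivity. In particular the representation in Example 2 is selective. The Clifford foliations of [16] give infinitely many further examples that are not orbit partitions of orthogonal groups.

**Remark 1 (Class Specific Templates).** Theorem 2 makes precise, for exact invariance, the need for class specific templates discussed in [1, 11]. An invariant library either extends to all images or has its templates in an algebraic hypersurface. The libraries that extend are described by manifold submetries, a strictly larger class than groups.

## 4 Finite Movies and the Emergence of a Group

An actual library has finitely many templates, so it is never rich, and its movies have finitely many frames. Call $t_1,\dots,t_n\in\mathcal S$ *generic* if there are $r_i>0$ such that the $nd$ coordinates of the vectors $x_i=r_it_i$ are algebraically independent over $\mathbb Q$. By Fubini's theorem, templates drawn from a density on $\mathcal S^n$ are generic almost surely.

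**Theorem 3.** *Let $t_1,\dots,t_n$ be generic, with*
$$n\ge\binom{d+1}{2}+3 .$$
*Let $\{(t_i,\nu_i)\}_{i=1}^n$ be any invariant library with finitely supported movies. Then there is a unique finite group $\mathcal G\subset O(d)$ such that each $\nu_i$ is uniform on $\mathcal Gt_i$. In particular, $\mu$ is $\mathcal G$-invariant on all of $\mathcal S$.*

*If $n\ge\binom{d+1}{2}+2d$, then $\mu$ is also selective: for all $I,I'\in\mathcal S$, the equality $\mu(I)=\mu(I')$ implies $I'\in\mathcal GI$.*

The difficulty is that the frames may depend on all the templates, so a template need not be generic relative to the other movies. The proof has three parts.

1. Invariance bounds the degrees of freedom of a movie, independently of its length.
2. Some templates must then remain generic relative to a set of movies spanning $\mathcal I$.
3. The frames of those templates can be read as the elements of a group.

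We first fix notation. If $s$ is a frame of $\nu_i$, the mass of $\mu^{\nu_i}(s)$ at $1$ is $\nu_i(\{s\})$. By (1), this equals $\nu_i(\{t_i\})$. So $\nu_i$ is uniform on its support, and $t_i$ is a frame. Put $M_i=r_i\operatorname{supp}\nu_i$, so that $x_i\in M_i$. By invariance, for all $i,j$ and $s,s'\in M_i$, there is a permutation $\pi$ of $M_j$ such that
$$\langle s',\pi u\rangle=\langle s,u\rangle\qquad\text{for all }u\in M_j. \tag{5}$$
For $B\subset\{1,\dots,n\}$, let $M_B=\bigcup_{i\in B}M_i$ and let $V_B$ be its span. Let $F_B\subset\mathbb R$ be the field generated by the coordinates of the points of $M_B$, and let $h(B)$ be its transcendence degree over $\mathbb Q$.

### 4.1 Degrees of Freedom of a Movie

**Lemma 2.** *Let $j\notin B$, $w=\dim V_B$ and $w+a=\dim V_{B\cup\{j\}}$. Then*
$$h(B\cup\{j\})-h(B)\le w+2a+\binom{d-w}{2}-\binom{d-w-a}{2}.$$

*Proof.* The left side is the dimension of the real vector space of derivations $D:F_{B\cup\{j\}}\to\mathbb R$ that vanish on $F_B$ [9, VIII, §5]. We apply derivations to vectors coordinatewise. Such a $D$ is determined by the vectors $Ds$, $s\in M_j$.

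*The component in $V_B$.* The orthogonal projection $P$ on $V_B$ has entries in $F_B$, so it commutes with $D$. Restrict to the derivations with $PDx_j=0$, which lowers the dimension by at most $w$. These annihilate $\langle x_j,u\rangle$ for all $u\in M_B$. By (5), every $\langle s,u\rangle$ with $s\in M_j$ and $u\in M_B$ is one of those numbers. Hence $Ds\in V_B^\perp$ for all $s\in M_j$. The vectors $\bar s=s-Ps$ span a space of dimension $a$, and $D\bar s=Ds$.

*The Gram matrix.* Put $N=|M_j|$ and consider the symmetric $N\times N$ matrices
$$Q_D(s,s')=D\langle s,s'\rangle=D\langle\bar s,\bar s'\rangle=\langle Ds,\bar s'\rangle+\langle\bar s,Ds'\rangle. \tag{6}$$
They form a vector space $\mathcal Q$. We claim that $\dim\mathcal Q\le2a$.

By (5), any two rows of $Q_D$ differ by a permutation that does not depend on $D$. Therefore, for $Q,Q'\in\mathcal Q$ and every $s$,
$$\sum_{s'}Q(s,s')Q'(s,s')=\frac1N\operatorname{tr}(QQ').$$
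Choose a basis $Q_1,\dots,Q_q$ of $\mathcal Q$ orthonormal for this inner product. For each $s$, the rows $Q_\alpha(s,\cdot)$ are orthonormal in $\mathbb R^N$. Bessel's inequality, summed over $s$, gives
$$\sum_{\alpha=1}^q\|Q_\alpha f\|^2\le N\|f\|^2,\qquad f\in\mathbb R^N. \tag{7}$$
Let $R$ be the orthogonal projection of $\mathbb R^N$ on the $a$-dimensional space of functions $s\mapsto\langle\bar s,v\rangle$, $v\in\mathcal I$. By (6), $(\mathrm{Id}-R)Q(\mathrm{Id}-R)=0$ for $Q\in\mathcal Q$. In the Hilbert–Schmidt norm we thus have
$$\|Q\|^2=\|QR\|^2+\|RQ(\mathrm{Id}-R)\|^2\le2\|QR\|^2 .$$
Applying (7) to an orthonormal basis of the range of $R$ yields
$$Nq=\sum_\alpha\|Q_\alpha\|^2\le2\sum_\alpha\|Q_\alpha R\|^2\le2aN,$$
which proves the claim.

*Rigid motions.* It remains to count the derivations with $Q_D=0$. Choose $s_1,\dots,s_a\in M_j$ with $\bar s_1,\dots,\bar s_a$ linearly independent. In an expansion $\bar s=\sum_kc_k\bar s_k$, the coefficients are rational functions of the inner products $\langle\bar s',\bar s''\rangle$, all of which $D$ annihilates. So $Ds=\sum_kc_kDs_k$, and $D$ is determined by $Ds_1,\dots,Ds_a\in V_B^\perp$. These vectors satisfy the $\binom{a+1}2$ independent equations
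$$\langle Ds_k,\bar s_l\rangle+\langle\bar s_k,Ds_l\rangle=0,\qquad k\le l.$$
The remaining dimension is at most
$$a(d-w)-\binom{a+1}2=\binom{d-w}2-\binom{d-w-a}2.$$
Adding the three contributions proves the lemma. $\square$

### 4.2 Templates That Remain Generic

Say that a vector, or a pair of vectors, is *free* over a field if its coordinates are algebraically independent over that field. If $V_B=\mathcal I$, a vector is determined by its inner products with $M_B$, and (5) gives
$$F_{B\cup\{j\}}=F_B(x_j). \tag{8}$$

**Lemma 3.** *If $n\ge d$, there is a set $B$ such that $V_B=\mathcal I$, every $x_j$ with $j\notin B$ is free over $F_B$, and*
$$h(B)\le(d-1)|B|+\binom{d+1}{2}+1. \tag{9}$$

*Proof.* The $x_i$ span $\mathcal I$. Starting from the empty set, add movies that enlarge the span, obtaining dimensions $0=w_0<w_1<\dots<w_p=d$. At step $k$, the term $w+2a$ of Lemma 2 equals $w_k+(w_k-w_{k-1})$. The binomial terms telescope, so
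$$h(B)\le\sum_{k=1}^pw_k+d+\binom d2\le(d-1)p+1+\binom{d+1}2 .$$
Now, as long as some $x_j$ with $j\notin B$ is not free over $F_B$, add $j$ to $B$. By (8), this increases $h(B)$ by at most $d-1$, so (9) is preserved. $\square$

When $V_B=\mathcal I$, define
$$\Gamma_B=\{g\in O(d):gM_i=M_i\text{ for all }i\in B\}.$$
Its elements permute a finite spanning set, so it is a finite group of matrices over $F_B$. As in [15], we use that a coincidence of inner products at a generic point is an identity.

**Lemma 4.** *Let $V_B=\mathcal I$ and let $x_j$ be free over $F_B$. Then $g\mapsto gx_j$ is injective on $\Gamma_B$, and $M_j=G_jx_j$ for a unique subset $G_j\subset\Gamma_B$. Moreover, for $i\in B$ and $s,s'\in M_i$, some $g\in G_j$ maps $s$ to $s'$.*

*Proof.* Injectivity follows from freeness. Let $y\in M_j$. By (5), there are permutations $\pi_i$ of $M_i$, $i\in B$, with $\langle y,\pi_iu\rangle=\langle x_j,u\rangle$ for $u\in M_i$. Solving $d$ independent equations among these gives $y=gx_j$ for a matrix $g$ over $F_B$. The relations
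$$\|gx_j\|^2=\|x_j\|^2,\qquad\langle x_j,g^{\top}\pi_iu-u\rangle=0$$
have coefficients in $F_B$, so they hold identically in $x_j$. Thus $g$ is orthogonal and $gu=\pi_iu$, that is, $g\in\Gamma_B$.

If $s,s'\in M_i$, then (5) gives $g\in G_j$ with $\langle s',gx_j\rangle=\langle s,x_j\rangle$. By freeness, $g^\top s'=s$. $\square$

### 4.3 Construction of the Group

*Proof of Theorem 3.* Take $B$ as in Lemma 3. Let $C$ be its complement and $c=|C|$. Let $\tau$ be the transcendence degree of $F_B(x_j:j\in C)$ over $F_B$. This field contains the coordinates of all the $x_i$, so by (9),
$$\tau\ge dn-h(B)\ge(d-1)c+n-\binom{d+1}2-1\ge(d-1)c+2. \tag{10}$$
Since $\tau\le dc$, we have $c\ge2$.

Join distinct $j,j'\in C$ by an edge if the pair $(x_j,x_{j'})$ is not free over $F_B$. If this graph were connected, adjoining the $x_j$ along a spanning tree would give $\tau\le d+(d-1)(c-1)$, contradicting (10). So it is disconnected. Its complement, the graph of free pairs, is therefore connected.

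Lemma 4 gives a set $G_j\subset\Gamma_B$ for each $j\in C$. Let $(x_j,x_{j'})$ be a free pair. By (8), Lemma 4 also applies to $B\cup\{j\}$ and $x_{j'}$, and by uniqueness it yields the same set $G_{j'}$. Hence
$$G_{j'}\subset\Gamma_{B\cup\{j\}}\subset G_j,$$
where the second inclusion holds because $\Gamma_{B\cup\{j\}}$ maps $x_j$ into $M_j$. Exchanging $j$ and $j'$ shows that both inclusions are equalities.

By connectedness, all the $G_j$ are one group $\mathcal G$, and $M_j=\mathcal Gx_j$ for $j\in C$. For $i\in B$, the group preserves $M_i$ and is transitive on it by Lemma 4. Any other group with these orbits is contained in $\Gamma_{B\cup\{j\}}=\mathcal G$ and has at least $|M_j|=|\mathcal G|$ elements, where $j\in C$. This proves uniqueness.

For selectivity we count dimensions, in the spirit of [3, 4]. Suppose that $\mu(I)=\mu(I')$ and $I'\notin\mathcal GI$. For each $j\in C$, there is $g\in\mathcal G$ with $\langle I-g^\top I',x_j\rangle=0$. This is a nontrivial relation over $F_B(I,I')$, a field of transcendence degree at most $2d-2$ over $F_B$. So $\tau\le(d-1)c+2d-2$, and (10) gives $n<\binom{d+1}2+2d$. $\square$

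### 4.4 A Matching Lower Bound

An orthonormal basis has $\binom d2$ degrees of freedom. Spending one on each template, we can make incompatible groups agree on all the stored data.

**Theorem 4.** *Let $d\ge4$ and $3\le n\le\binom d2$. Any generic $t_1,\dots,t_n$ are the templates of an invariant library of finite movies whose supports are not fibers of a common manifold submetry. In particular, they are not orbits of a common subgroup of $O(d)$, and the library has no invariant extension to a rich set of templates.*

*Proof.* Extend the templates to a generic family of size $\binom d2$. Split the indices into blocks $J_1,\dots,J_d$ with $|J_k|=k-1$, in such a way that $1\in J_2$, $2\in J_3$ and $3\in J_4$.

*A basis.* For $k=d,\dots,1$, let $e_k$ be the generalized cross product of the $d-1$ vectors $e_{k+1},\dots,e_d$ and $x_i$, $i\in J_k$. The $e_k$ are mutually orthogonal, and $\langle x_i,e_k\rangle=0$ for $i\in J_k$.

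For $i\notin J_k$, the quantity $\langle x_i,e_k\rangle$ is a nonzero integer polynomial in the coordinates of the $x$'s. To see this, choose the vectors of each block $J_l$ to have their $l$-th coordinate zero, their other coordinates nonzero, and linearly independent projections on the first $l-1$ coordinates. By descending induction, each $e_k$ is then a nonzero multiple of the $k$-th standard basis vector.

By genericity, normalizing the $e_k$ gives an orthonormal basis in which each template of block $J_k$ has exactly one zero coordinate, the $k$-th. We use these coordinates from now on.

*The movies.* Let $E=\{\pm1\}^d$ act by sign changes, and put $\chi_k(\varepsilon)=\prod_{l\ne k}\varepsilon_l$. Define
$$E_2=\ker\chi_2,\qquad E_3=\ker\chi_3,\qquad E_k=E\quad(k\ge4).$$
For $i\in J_k$, let $\nu_i$ be uniform on $E_kt_i$. Then $\mu^{\nu_i}$ is $E_k$-invariant.

Let $j\in J_l$. If $l=k$, the frames of $\nu_j$ lie in $E_kt_j$ by definition. If $l\ne k$, changing the $l$-th sign fixes $t_j$ and reverses $\chi_k$. Hence $E_kt_j=Et_j$, which again contains those frames. So the library is invariant, and it remains so when the added templates are discarded.

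*The obstruction.* Suppose that $\nu_1,\nu_2,\nu_3$ are the fiber measures of a manifold submetry with algebra $\mathcal A$. By Lemma 1, the moments $f=m^{\nu_1}_{d-1}$ and $f'=m^{\nu_2}_{d-1}$ belong to $\mathcal A$. So does
$$\phi=\langle\nabla f,\nabla f'\rangle=\tfrac12\big(\Delta(ff')-f\Delta f'-f'\Delta f\big),$$
which must therefore be constant on $Et_3$. Averaging monomials over $E_2$ and $E_3$ gives
$$f(y)=f_0(y)+\alpha\prod_{l\ne2}y_l,\qquad f'(y)=f_0'(y)+\alpha'\prod_{l\ne3}y_l,$$
where $f_0,f_0'$ are even in each variable and $\alpha\alpha'\ne0$. Thus $\phi$ is a sum of four terms, transforming under $E$ by the distinct characters $1,\chi_2,\chi_3,\chi_2\chi_3$. The last term is
$$\alpha\alpha'\,y_2y_3\sum_{k\ne2,3}\ \prod_{l\ne2,3,k}y_l^2 .$$
It is nonzero at $t_3$, whose only zero coordinate is the fourth. Hence $\varepsilon\mapsto\phi(\varepsilon t_3)$ is not constant, a contradiction.

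The final assertions follow because the orbits of a closed subgroup of $O(d)$ form a manifold submetry, and from Theorem 2. $\square$

## 5 Further Developments: Approximate Invariance

Theorem 2 is stable, uniformly over all movies. Let $W$ be the 1-Wasserstein distance, and define the *defect* of a library as the supremum of
$$\int W\big(\mu^\nu(s),\mu^\nu(t')\big)\,d\nu'(s) \tag{11}$$
over $(t,\nu),(t',\nu')\in\mathcal L$. On $[-1,1]$, the distance $W$ is at most twice the Kolmogorov–Smirnov distance used in [1], so the next result applies to that metric as well.

**Theorem 5.** *For every rich set $\mathcal C\subset\mathcal S$ and $\delta>0$, there is $\epsilon>0$ with the following property. Suppose that a library has defect at most $\epsilon$ and has a template within distance $\epsilon$ of each point of $\mathcal C$. Then some manifold submetry satisfies $W(\nu,\lambda_t)\le\delta$ for every pair $(t,\nu)$ of the library.*

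*Proof.* Otherwise there are counterexamples $\mathcal L_j$ with $\epsilon=1/j$. The space $\mathcal S\times\mathcal P(\mathcal S)$ is compact. After passing to a subsequence, the closures of the $\mathcal L_j$ converge in Hausdorff distance to a compact library $\mathcal L$, whose templates include $\mathcal C$.

The quantity (11) is 1-Lipschitz in $t'$ and $\nu'$, and 2-Lipschitz in $\nu$. So $\mathcal L$ has defect zero. As the integrand is continuous, $\mathcal L$ is invariant, and Theorem 2 gives a submetry. The function $(t,\nu)\mapsto W(\nu,\lambda_t)$ vanishes on $\mathcal L$ and is uniformly continuous by Lemma 1. It is therefore at most $\delta$ on $\mathcal L_j$ for large $j$, a contradiction. $\square$

**Remark 2 (Exact and Approximate Invariance of Finite Movies).** Submetries cannot be replaced by groups in Theorem 5, even for finite movies. Approximate each movie of Example 2 within $1/j$ by a finite one, so that the defect is at most $3/j$. Suppose that these libraries approach the orbit measures of compact groups $\mathcal G_j\subset O(16)$. Under a weak limit $\kappa$ of the Haar measures, $gt$ then has law $\lambda_t$ for every $t$. Each $g\in\operatorname{supp}\kappa$ preserves all the movies, so $g=\pm\mathrm{Id}$. This is impossible, since $\lambda_t$ is uniform on a 7-sphere.

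## 6 Discussion

The group in [1] is a hypothesis about how images are generated. The results above determine how much of it can be deduced from the behavior of the representation. Three questions remain open.

- *The exact threshold.* For $d\ge4$, the number of generic templates from which on a group is forced lies between $\binom d2+1$ and $\binom{d+1}2+3$. We have determined only its leading term.
- *Continuous movies.* We do not know whether a number of generic templates depending only on $d$ forces an exact manifold submetry when movies may have infinitely many frames.
- *Rates.* The proof of Theorem 5 gives no explicit dependence of $\epsilon$ on $\delta$.

*Generalization without a model.* Theorem 3 can be read as a generalization bound for unsupervised learning. Its hypothesis class consists of all ways of assigning finitely many frames to each object, and has no a priori bound on its number of parameters. The bound is supplied by invariance itself, through Lemma 2.

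*Selectivity for free.* Invariance and selectivity are separate requirements for a general representation, since a constant map is invariant. For a representation computed from the same movies on which it is tested, Theorems 2 and 3 show that, with enough templates, the first implies the second.

## Appendix A: Averages over Fibers

We prove Lemma 1 in a way that covers the singular fibers as well.

Let $\mathcal A$ be the Laplacian algebra of the submetry, restricted to $\mathcal S$. For $f$ homogeneous of degree $k$, the spherical Laplacian of $f$ is $\Delta f-k(k+d-2)f$. So $\mathcal A$ is stable under the spherical Laplacian, and it is the direct sum of its intersections with the spaces of spherical harmonics. Choose an orthonormal basis $(Y_\alpha)$ of spherical harmonics, a subfamily of which spans $\mathcal A$. The orthogonal projection $\Pi$ of $L^2(\mathcal S)$ on the closure of $\mathcal A$ then maps polynomials into $\mathcal A$.

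If a polynomial $f$ is nonnegative on $\mathcal S$, so is $\Pi f$. Indeed, $\psi=\max(-\Pi f,0)$ is a uniform limit of elements of $\mathcal A$, so
$$0\le\int f\psi=\int(\Pi f)\psi=-\int\psi^2 .$$
Since $\Pi1=1$, there are probability measures $\omega_t$ with $(\Pi f)(t)=\int f\,d\omega_t$ for all polynomials $f$. They depend weakly continuously on $t$. Taking $f=(a-a(t))^2$ with $a\in\mathcal A$ shows that $\omega_t$ is supported in $L_t$.

By the addition formula for spherical harmonics, $\langle I,s\rangle^k$ is a finite sum $\sum_\alpha c_{k,\alpha}Y_\alpha(I)Y_\alpha(s)$. Hence
$$\int\langle I,s\rangle^k\,d\omega_t(s)=\sum_{Y_\alpha\in\mathcal A}c_{k,\alpha}Y_\alpha(I)Y_\alpha(t).$$
The right side depends on $I$ only through its fiber, and so does $\mu^{\omega_t}(I)$.

It remains to show that $\omega_t=\lambda_t$, for which we follow the argument of [5]. By the previous paragraph, the $\omega_t$-measure of the Euclidean ball of radius $r$ around $I\in L_t$ is a number $\beta(r)$ independent of $I$. Let $m=\dim L_t$. For continuous $f$, Fubini's theorem gives, as $r\to0$,
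$$\beta(r)\int f\,d\lambda_t=\int\!\!\int_{\|I-s\|\le r}f(I)\,d\lambda_t(I)\,d\omega_t(s)=\gamma\,r^m\Big(\int f\,d\omega_t+o(1)\Big),$$
where $\gamma>0$ depends only on the compact manifold $L_t$. Dividing by the same identity for $f=1$ and letting $r\to0$ gives $\omega_t=\lambda_t$. $\square$
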